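\documentclass{amsart}
\usepackage{amssymb}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\ep{\varepsilon}
\newcommand\x{\bar X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Sparse positive polynomials via Bernstein coefficients]
{A note on sparse positive polynomials and their Bernstein coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider polynomial inequalities whose variables are grouped into blocks
with the running intersection property. We give a short self-contained proof
of the representation theorem of Grimm, Netzer and Schweighofer, and of
Lasserre's theorem on sums of squares certificates that use one block at a
time. The idea is to split the finite array of Bernstein coefficients of a
positive polynomial into nonnegative arrays, one for each block. The resulting
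summands are already certificates. Neither the Weierstrass approximation
theorem nor any earlier Positivstellensatz is needed.
\end{abstract}

\maketitle

\section{Introduction}

Write $\R[\x]$ for the real polynomials in $\x=(X_1,\dots,X_n)$ and
$\sum\R[\x]^2$ for the sums of their squares. To $g_1,\dots,g_m\in\R[\x]$ one
attaches the set $S\subseteq\R^n$ on which all $g_i$ are nonnegative and the
\emph{quadratic module}
$$M:=\Big\{\sigma_0+\sigma_1g_1+\dots+\sigma_mg_m\;\Big|\;
\sigma_0,\dots,\sigma_m\in\sum\R[\x]^2\Big\}.$$
One calls $M$ \emph{archimedean} if it contains $R^2-\sum_iX_i^2$ for some
$R>0$, and hence for all larger $R$. Membership in $M$ certifies nonnegativity
on $S$. The basic existence result for such certificates is from \cite{put}.

\begin{theorem}[Putinar]\label{putinar}
If $M$ is archimedean, it contains every polynomial that is strictly positive
on $S$.
\end{theorem}

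The case of a ball, where $m=1$ and $g_1=R^2-\sum_iX_i^2$, is an earlier
theorem of Cassier \cite{cas}.

Theorem \ref{putinar} underlies Lasserre's semidefinite relaxations for
polynomial optimization \cite{l1}. Waki, Kim, Kojima and Muramatsu \cite{w}
proposed smaller relaxations for problems in which each constraint, and each
monomial of the objective, lives on a block of variables. Their convergence
rests on a sparse form of Theorem \ref{putinar}, which is Corollary \ref{cor}
below. Lasserre \cite{l2} obtained it by solving a moment problem on each block
and gluing the measures. Kojima and Muramatsu \cite{km} removed his assumption
that $S$ has interior points, and Kuhlmann and Putinar \cite{kp} extended the
measure theoretic approach to projective limits.

The simplest earlier proof that we know of is due to Grimm, Netzer and
Schweighofer \cite{gns}; it has since been adapted in \cite{mml} and made
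quantitative in \cite{kmr}. It has three steps. First, a penalty term is
subtracted to make the given polynomial positive on a cube. Second, the result
is split into positive polynomials, one block after another. For each block
one forms a partial minimum, proves that it is continuous, and approximates it
by a polynomial using the Weierstrass theorem, with a margin of positivity set
aside for the error. Third, Cassier's theorem is invoked to find a certificate
for each summand.

We keep the first step and reverse the other two: we write down a certificate
and then split it. The binomial theorem expands a polynomial that is positive
on a cube in a Bernstein basis with nonnegative coefficients. These
coefficients form a function on a \emph{finite} set, and this function inherits
the block structure of the polynomial. Its partial minima are again arrays of
Bernstein coefficients, so the splitting is exact. The continuity argument, the
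Weierstrass theorem and the margins in the induction all disappear. So does
Cassier's theorem, because a nonnegative array of coefficients is a
certificate. The proof below quotes no result beyond the binomial theorem and
the compactness of a cube, and for a single block it proves Theorem
\ref{putinar}.

Our contribution is this arrangement; the individual tools are known. The
eventual positivity of Bernstein coefficients goes back to Bernstein \cite{b},
and the limit argument we use for it is that of P\'olya \cite{pol}; see
\cite{dkl} for Bernstein methods on the cube. Lemma \ref{finite} is the
elimination step of nonserial dynamic programming \cite{bb} and the finite
counterpart of \cite[Lemma 3]{gns}. The statement of Lemma \ref{cube} is a
special case of \cite[Theorem 1]{wlt}, which is deduced there from Lasserre's
theorem (see also \cite{mrd}). The penalty argument is taken from
\cite{sch,gns}. The passage from a cube to a ball in Corollary \ref{cor} is
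standard in the dense case; compare \cite[Lemmas 6 and 8]{av}.

\section{The Theorem}

Fix blocks $I_1,\dots,I_r\subseteq\{1,\dots,n\}$ with the \emph{running
intersection property}:
\begin{equation}\tag{RIP}\label{rip}
\text{for $2\le j\le r$, the set $I_j\cap(I_1\cup\dots\cup I_{j-1})$
lies in some $I_s$ with $s<j$.}
\end{equation}
Let $\R[X_{I_j}]\subseteq\R[\x]$ consist of the polynomials in the $X_i$ with
$i\in I_j$. We call a polynomial \emph{sparse} if it lies in
$\R[X_{I_1}]+\dots+\R[X_{I_r}]$. For a set $A$, a function $A^n\to\R$ is an
\emph{$I$-function} if it depends only on the coordinates indexed by $I$. We
also regard it as a function on $A^I$.

\begin{lemma}\label{finite}
Let $A$ be finite and let $c=c_1+\dots+c_r$ with $I_j$-functions
$c_j\colon A^n\to\R$. If $c\ge0$, then $c=d_1+\dots+d_r$ with $I_j$-functions
$d_j\ge0$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Put
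$U:=I_1\cup\dots\cup I_{r-1}$ and
$$\mu(a):=\min\{c_r(b)\mid b\in A^n,\ b_i=a_i\text{ for all }i\in U\}.$$
Then $\mu$ is an $(I_r\cap U)$-function, so $d_r:=c_r-\mu$ is a nonnegative
$I_r$-function. If $b$ attains the minimum, then
$$c_1(a)+\dots+c_{r-1}(a)+\mu(a)=c(b)\ge0.$$
By \eqref{rip} we can absorb $\mu$ into some $c_s$ with $s<r$, and the
induction hypothesis applies to this sum.
\end{proof}

For $R>0$, let $T_j(R)\subseteq\R[X_{I_j}]$ be the set of nonnegative linear
combinations of products of the polynomials $R\pm X_i$ with $i\in I_j$. Repeated
factors and the empty product $1$ are allowed. All elements of $T_j(R)$ are
nonnegative on $[-R,R]^n$.

\begin{lemma}\label{cube}
If $f$ is sparse and $f>0$ on $[-R,R]^n$, then $f\in T_1(R)+\dots+T_r(R)$.
\end{lemma}

\begin{proof}
Substituting $R(2X_i-1)$ for $X_i$, we may work with the cube $[0,1]^n$ and
the factors $X_i$ and $1-X_i$ instead. For an integer $N>\deg f$, put
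$A:=\{0,\dots,N\}$ and
$$B_\nu(t):=\binom N\nu t^\nu(1-t)^{N-\nu},\qquad
\gamma_e(\nu):=\prod_{s=0}^{e-1}\frac{\nu-s}{N-s}\qquad(\nu,e\in A).$$
Expanding $t^e(t+(1-t))^{N-e}$ by the binomial theorem gives
\begin{equation}\label{binom}
t^e=\sum_{\nu=e}^N\binom{N-e}{\nu-e}t^\nu(1-t)^{N-\nu}
=\sum_{\nu\in A}\gamma_e(\nu)B_\nu(t).
\end{equation}
Insert this into $f=\sum_\alpha u_\alpha X_1^{\alpha_1}\cdots X_n^{\alpha_n}$
to get
$$f=\sum_{a\in A^n}c(a)\prod_{i=1}^nB_{a_i}(X_i),\qquad\text{where}\quad
c(a):=\sum_\alpha u_\alpha\gamma_{\alpha_1}(a_1)\cdots\gamma_{\alpha_n}(a_n).$$
Each factor $\frac{\nu-s}{N-s}$ is within $\frac s{N-s}$ of
$\frac\nu N\in[0,1]$. Hence $c(a)-f(a/N)\to0$ as $N\to\infty$, uniformly in
$a\in A^n$. Since $f$ has a positive minimum on the cube, we can fix $N$ with
$c\ge0$.

Every monomial of $f$ lies in some $\R[X_{I_j}]$, and since $\gamma_0=1$, its
contribution to $c$ is an $I_j$-function. So Lemma \ref{finite} gives
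$c=d_1+\dots+d_r$ with $I_j$-functions $d_j\ge0$. By \eqref{binom} with $e=0$
we have $\sum_\nu B_\nu=1$, and therefore
$$f=\sum_{j=1}^r\sum_{a\in A^n}d_j(a)\prod_{i=1}^nB_{a_i}(X_i)
=\sum_{j=1}^r\sum_{a\in A^{I_j}}d_j(a)\prod_{i\in I_j}B_{a_i}(X_i).$$
This is a representation of the required form.
\end{proof}

Now let $g_1^{(j)},\dots,g_{l_j}^{(j)}\in\R[X_{I_j}]$ be given for each $j$, and
put
$$S:=\{x\in\R^n\mid g_i^{(j)}(x)\ge0\text{ for all }i,j\}.$$
This set may be empty or unbounded. The next statement is
\cite[Theorem 4]{gns}, strengthened by its last sentence.

\begin{theorem}[Grimm, Netzer, Schweighofer]\label{thm}
Let $f$ be sparse with $f>0$ on $S$, and let $C\subseteq\R^n$ be bounded. Then
\begin{equation}\label{rep}
f=\sum_{j=1}^r\sum_{i=1}^{l_j}\big(1-\lambda g_i^{(j)}\big)^{2k}g_i^{(j)}
+\sum_{j=1}^rh_j
\end{equation}
for some $0<\lambda\le1$, some $k\in\N$ and some $h_j\in\R[X_{I_j}]$ that are
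strictly positive on $C$. Given any $R>0$ with $C\subseteq[-R,R]^n$, one can
moreover achieve $h_j\in T_j(R)$.
\end{theorem}

\begin{proof}
Let $C\subseteq K:=[-R,R]^n$ and take $\lambda\in(0,1]$ so small that all
$g_i^{(j)}$ are at most $1/\lambda$ on $K$. Denote by $F_k$ the sparse
polynomial obtained by subtracting the double sum in \eqref{rep} from $f$.

For real $t\le1/\lambda$, the sequence $(1-\lambda t)^{2k}t$ is nonincreasing
in $k$, with limit $0$ if $t\ge0$ and $-\infty$ if $t<0$. Thus $F_k$ increases
pointwise to $f$ on $K\cap S$ and to $+\infty$ on $K\setminus S$. The sets
$\{x\in K\mid F_k(x)>0\}$ therefore form an increasing open cover of $K$. By
compactness, $F_k>r\ep$ on $K$ for some $k$ and some $\ep>0$. Lemma \ref{cube}
gives $F_k-r\ep=p_1+\dots+p_r$ with $p_j\in T_j(R)$, and we take
$h_j:=p_j+\ep$.
\end{proof}

Write $M_j$ for the quadratic module of $g_1^{(j)},\dots,g_{l_j}^{(j)}$, formed
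within the ring $\R[X_{I_j}]$. We arrive at the sparse form of Theorem
\ref{putinar} from \cite{l2,km}, in the generality of \cite[Corollary 5]{gns}.

\begin{corollary}[Lasserre, Kojima, Muramatsu]\label{cor}
If each $M_j$ is archimedean in $\R[X_{I_j}]$, then $M_1+\dots+M_r$ contains
every sparse $f$ with $f>0$ on $S$.
\end{corollary}

\begin{proof}
Take $R>0$ with $q_j:=R^2-\sum_{i\in I_j}X_i^2\in M_j$ for every $j$. The set
$$Q_j:=\Big\{\sigma+\tau q_j\;\Big|\;\sigma,\tau\in\sum\R[X_{I_j}]^2\Big\}
\subseteq M_j$$
contains the nonnegative constants and is closed under sums and, as $q_j^2$ is
a square, under products. For $i\in I_j$ it contains
$$2R(R\pm X_i)=(R\pm X_i)^2+\sum_{s\in I_j\setminus\{i\}}X_s^2+q_j.$$
Hence $T_j(R)\subseteq Q_j\subseteq M_j$. Theorem \ref{thm} with $C=[-R,R]^n$
now gives a representation \eqref{rep} in which all terms with index $j$ belong
to $M_j$.
\end{proof}

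\end{document}
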